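\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheoremstyle{plainsc}{6pt}{6pt}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{plainsc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vo}{V_{\mathrm{opt}}}
\newcommand{\Vr}{V_{\mathrm{ran}}}

\begin{document}

\title{\textbf{Sharp Bounds on the Training-Sample Size\\
for Jeffreys Power-Expected-Posterior Priors\\
in Gaussian Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Summary:} Fouskakis, Ntzoufras and Draper found empirically that
variable selection with power-expected-posterior (PEP) priors hardly depends
on the size $n^*$ of the training sample, from the minimal size $p+2$ up to
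the full sample size $n$. We determine how far this extends when the number
$p$ of covariates is large, for the Jeffreys baseline prior and the
recommended power parameter $\delta=n^*$. The goal is to reproduce all $2^p$
log Bayes factors of the $n^*=n$ analysis within a small fixed tolerance,
for every response with $R^2/(1-R^2)\le\rho$. In the worst case over designs
whose leverages are at most twice their average, (1) the best training
sample needs of the order of $p^2+p^{3/2}\rho+\rho^2$ rows, and a randomized
polynomial-time algorithm attains this order; and (2) for a uniformly random
training sample, the order $p^3+\rho^2p\log p$ is necessary and sufficient.
We also construct (3) a single data set with $R^2\le1/2$ on which, under the
uniform prior on models, $n^*=n$ gives the full model posterior probability
above $0.99$, while every full-rank training sample of at most $cp^2$ rows
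gives that much probability to the constant model. Here $c>0$ is an absolute
constant.

\medskip
\noindent
\textit{Keywords:} Bayes factors; Bayesian variable selection; Discrepancy;
Expected-posterior priors; Gaussian linear models; Minimax lower bounds;
Prior sensitivity; Training samples

\medskip
\noindent
\textit{Note:} Abbreviations are listed after the Discussion.

\section{Introduction}

Intrinsic Bayes factors \citep{bp96} and expected-posterior priors
\citep{pb02} use a training sample to make improper priors suitable for
model comparison. In regression the training responses can be integrated
out, but the training covariates remain. They are usually taken to be $n^*$
rows of the design matrix. The analyst must then decide how many rows to
take and which ones, and would like to know how much these decisions matter.

\citet{fnd15} introduced \textit{power-expected-posterior} (PEP) priors to
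reduce this dependence. The training likelihood is discounted so that it
carries one observation's worth of information, whatever the value of $n^*$.
In experiments with $p=15$ covariates, $n=50$ and randomly chosen rows, they
found the posterior inclusion probabilities to be stable over
$p+2\le n^*\le n$. This stability is one of their main conclusions, and it
is their ground for recommending $n^*=n$.

In this paper we ask how large $n^*$ has to be for such stability to be
guaranteed. Let $\Delta_\rho$ be the largest change in any log Bayes factor
when the full design is replaced by the training sample, over all responses
for which the full model has $R^2/(1-R^2)\le\rho$. Put
\begin{equation}\label{rates}
\Vo=p^2+p^{3/2}\rho+\rho^2,\qquad \Vr=p^3+\rho^2p\log p .
\end{equation}
Take the worst case over designs whose leverages are at most twice their
average. For large $p$, we prove that $\min\{1,\Delta_\rho\}$ has order
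$\min\{1,\Vo/n^*\}$ for the best choice of rows (Theorem~\ref{thm-opt}). For
a uniformly random choice it has order $\min\{1,\sqrt{\Vr/n^*}\}$ with high
probability (Theorem~\ref{thm-ran}). The upper and lower bounds agree up to
absolute constants, so they determine the required sizes, shown in
Table~\ref{tab}. The case $\rho\asymp p$ is of particular interest, since
this is the signal strength that the PEP prior itself expects under the full
model.

\begin{table}[ht]
\centering
\caption{\textit{Order of the training-sample size that is necessary and
sufficient, in the worst case, for $\Delta_\rho$ to be below a small fixed
tolerance.}}
\label{tab}
\medskip
\begin{tabular}{l|ccc}
Choice of rows & $\rho=O(1)$ & $\rho\asymp p$ & $\rho\ge p^{3/2}$\\ \hline
Best possible & $p^2$ & $p^{5/2}$ & $\rho^2$\\
Uniformly random & $p^3$ & $p^3\log p$ & $\rho^2p\log p$
\end{tabular}
\end{table}

No rule for choosing rows can therefore guarantee stability near the minimal
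size. Theorem~\ref{thm-ex} shows that the failure can reverse the
conclusions. On one data set, all $p$ inclusion probabilities exceed $0.99$
when $n^*=n$, and all are below $0.01$ for every full-rank training sample
of at most $cp^2$ rows.

Two points about the scope of these results should be made now.
\begin{itemize}
\item They concern the Jeffreys baseline prior (J-PEP), the power parameter
$\delta=n^*$, and training samples that are subsets of the rows. We do not
treat the $g$-prior baseline.
\item They are worst-case results for large $p$, with unoptimized constants.
They limit how far the experiments of \citet{fnd15} generalize, and do not
contradict those experiments.
\end{itemize}

The rest of this section fixes notation and reviews earlier work.
Section~\ref{sec-sens} expresses the sensitivity through the training
covariance matrix. Section~\ref{sec-low} gives a lower bound for each term
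of $\Vo$, and Section~\ref{sec-main} proves the two sharp rates.
Section~\ref{sec-ex} constructs the example, and Section~\ref{sec-disc}
concludes.

\subsection{PEP priors for variable selection}

Let $d=p+1$, and let $X=[\one,Z]$ be an $n\times d$ design matrix of rank
$d$. For $\ell\subseteq\{1,\dots,p\}$ with $|\ell|=k$, model $M_\ell$ is
\[
y\sim N_n(\alpha\one+Z_\ell\beta_\ell,\ \sigma^2I).
\]
The constant model $M_0$ is the reference model. A \textit{training sample}
is a set $T$ of rows. From now on we write $m=n^*=|T|$, where
$p+2\le m\le n$. Let $S$ and $S^*$ be the covariance matrices of the
covariates over all rows and over $T$, with divisors $n$ and $m$. Their
principal submatrices indexed by $\ell$ are $S_\ell$ and $S^*_\ell$.

The J-PEP prior is defined for all models when the rows in $T$ have rank
$d$. \citet[Section~2]{fn22} show that, for $\delta=m$, it is the mixture
\begin{equation}\label{prior}
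\pi(\alpha,\sigma)\propto\frac1\sigma,\qquad
\beta_\ell\mid t,\sigma\sim N_k\Big(0,\frac{\sigma^2}{t}(S_\ell^*)^{-1}\Big),
\qquad t\sim\mathrm{Beta}\Big(\frac\nu2,\frac\nu2\Big),
\end{equation}
where $\nu=m-k-1$ and the constant of proportionality is common to all
models. We write $BF^T_\ell(y)$ for the resulting Bayes factor of $M_\ell$
against $M_0$, and $BF_\ell(y)$ when $T$ consists of all rows.

Throughout, $c$ and $C$ denote positive absolute constants that may change
from line to line, and the constants in $O(\cdot)$ are absolute. We assume
everywhere that $p\ge p_0$, for a sufficiently large absolute constant
$p_0$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$
and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

\subsection{Earlier work on training samples and row selection}

\citet{bp04} study random and weighted training samples, and \citet{cfl13}
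propose a criterion for the training-sample size in discrete models. For
J-PEP, \citet{fn16} study consistency when $n^*=n$, and \citet{fn22} derive
(\ref{prior}) for general $n^*$. We know of no earlier bound on how $n^*$
must grow with $p$ for the Bayes factors to stabilize.

The closest quantitative results concern approximating a Gram matrix from a
few rows, possibly with weights. The sparsifiers of \citet{bss12} have
relative spectral error $O(\sqrt{p/m})$. Under our leverage condition, the
covariance coresets of \citet{kl19} have error $O(p^{3/2}/m)$. A spectral
error $\varepsilon$ controls log-determinants only to within
$O(p\varepsilon)$, so even for bounded $\rho$ these results lead to sizes
$p^3$ and $p^{5/2}$. The correct order is $p^2$.

Our upper bound uses the idea of \citet{kl19} of balancing the outer
products of the rows. We carry it out with the Gram--Schmidt walk of
\citet{bdgl18}, which \citet{hssz24} brought into experimental design.
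\citet{djr22} prove lower bounds for the operator-norm discrepancy of about
$p^2$ matrices of order $p$, and Section~\ref{sec-diallel} is in the same
spirit. The determinant bound in Section~\ref{sec-ex} is related to the gap
between exact and approximate $D$-optimal designs \citep{sx20}. For subsets
whose size equals the dimension, examples of such a gap go back to
\citet{ps91}. These matrix results do not by themselves settle our question,
because the law of $t$ in (\ref{prior}) also changes with $m$. This change
is the source of the term $\rho^2$, and it can offset a loss of determinant.

\section{Sensitivity of the J-PEP Bayes factor}\label{sec-sens}

For $\rho\ge0$, let $\mathcal Y_\rho$ be the set of non-constant responses
for which the full model has $R^2\le\rho/(1+\rho)$. The
\textit{sensitivity} of a training sample is
\[
\Delta_\rho(T)=\sup_{y\in\mathcal Y_\rho}\ \max_\ell\
\big|\log BF^T_\ell(y)-\log BF_\ell(y)\big| ,
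\]
with $\Delta_\rho(T)=\infty$ if the rows in $T$ have rank less than $d$. It
is non-decreasing in $\rho$. For $y\in\mathcal Y_\rho$ and any prior on the
model space, posterior model probabilities change by a factor of at most
$e^{2\Delta_\rho(T)}$.

Let $z_i\in\R^p$ be the $i$th covariate vector, centered and multiplied by
$S^{-1/2}$, and put $x_i=(1,z_i^\top)^\top$. Then $\sum_ix_ix_i^\top=nI$,
and the $i$th leverage is $\|x_i\|^2/n$. For $K\ge1$ we call the design
\textit{$K$-balanced} if $\|x_i\|^2\le Kd$ for all $i$, that is, if no
leverage exceeds $K$ times the average.

\subsection{Marginal likelihoods}

Define $A_\ell=S_\ell^{-1/2}S^*_\ell S_\ell^{-1/2}$, and write $A$ for this
matrix in the full model. Thus $A$ is the covariance matrix of the $z_i$
over $T$. If $J_\ell$ consists of the columns of $I_p$ indexed by $\ell$,
then $U_\ell=S^{1/2}J_\ell S_\ell^{-1/2}$ has orthonormal columns and
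$A_\ell=U_\ell^\top AU_\ell$. In a $K$-balanced design, therefore,
\begin{equation}\label{trace}
\tr A_\ell\le\tr A\le Kd .
\end{equation}

Let $Q_\ell$ be the centered version of $Z_\ell$, multiplied on the right by
$(nS_\ell)^{-1/2}$. Its columns are orthonormal. Put
$v=Q_\ell^\top y/\sqrt{RSS_\ell}$, so that $\|v\|^2=R_\ell^2/(1-R_\ell^2)$.
Given $t$ and $\sigma$, the coefficients of $Q_\ell$ have prior covariance
$\sigma^2(n/t)A_\ell^{-1}$. The usual conjugate integration gives
\begin{equation}\label{bf}
BF_\ell^T(y)=(1-R_\ell^2)^{-(n-1)/2}\,F_m(A_\ell,v),
\end{equation}
where, for a positive definite $k\times k$ matrix $H$ and $t$ as in
(\ref{prior}),
\begin{equation}\label{F}
F_m(H,v)=\E\Big[(\det W_t)^{1/2}\,(1+v^\top W_tv)^{-(n-1)/2}\Big],
\qquad W_t=tH(nI+tH)^{-1}.
\end{equation}
If $y\in\mathcal Y_\rho$, then $\|v\|^2\le\rho$. Conversely, every such $v$
arises from $y=Q_\ell v+e\in\mathcal Y_\rho$, where $e$ is a unit vector
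orthogonal to the columns of $X$. Hence
\begin{equation}\label{D}
\Delta_\rho(T)=\max_{\ell\ne\emptyset}\ \sup_{\|v\|^2\le\rho}|D_\ell(v)|,
\qquad D_\ell(v)=\log F_m(A_\ell,v)-\log F_n(I,v).
\end{equation}

Some condition on the leverages is needed for any upper bound. If covariate
$j$ is the indicator of a single row, then $T$ must contain that row. In
that case $A_{\{j\}}\ge n/(2m)$, and $D_{\{j\}}(0)\to\infty$ as $n\to\infty$
with $m$ fixed.

\subsection{A finite-sample expansion}

The next lemma separates the effect of the chosen rows from that of the law
of $t$. The latter enters through
\[
\psi_{m,k}(s)=\log\E\big[(2t)^{k/2}e^{-s(2t-1)/4}\big].
\]

\begin{lemma}\label{lem-exp}
Let $H$ be positive definite of order $k\ge1$, let $k+2\le m\le n$, and put
$s=v^\top Hv$. Then
\begin{equation}\label{expansion}
\Big|\log F_m(H,v)+\frac k2\log(2n)-\frac12\log\det H+\frac s4
-\psi_{m,k}(s)\Big|\le\frac{(1+s)(s+\tr H)}{2n}.
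\end{equation}
If $m\ge2k+6$, then also $|\psi_{m,k}(s)|\le(k+s)^2/m$.
\end{lemma}

\begin{proof}
We compare the integrand in (\ref{F}) with $\det(tH/n)^{1/2}e^{-ts/2}$,
uniformly in $0<t<1$. First,
\[
0\le\log\det(tH/n)-\log\det W_t=\log\det(I+tH/n)\le\tr H/n .
\]
Next, $x=v^\top W_tv$ satisfies $ts/n-s\tr H/n^2\le x\le ts/n$. Together
with $x-x^2/2\le\log(1+x)\le x$, this gives
\[
0\le\frac{ts}2-\frac{n-1}2\log(1+x)\le
\frac{s\tr H}{2n}+\frac s{2n}+\frac{s^2}{4n}.
\]
These two bounds prove (\ref{expansion}).

The variable $u=2t-1$ is distributed as one coordinate of a uniform point on
the unit sphere of $\R^{\nu+1}$. Its odd moments vanish, and its even
moments are at most those of $N(0,1/(\nu+1))$. Since $1+u\le e^u$,
\[
\psi_{m,k}(s)\le\log\E e^{(k/2-s/4)u}\le\frac{(k/2-s/4)^2}{2(\nu+1)}
\le\frac{(k+s)^2}m .
\]
In the other direction, Jensen's inequality and $\log x\ge1-1/x$ give
\[
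\psi_{m,k}(s)\ge\frac k2\Big(1-\E\frac1{2t}\Big)=-\frac k{2(\nu-2)}
\ge-\frac km .\qedhere
\]
\end{proof}

Define the \textit{imbalance} of a set of rows by
$B(T)=\sum_{i\in T}x_ix_i^\top-mI$. Let $P_\ell$ be the projection
$U_\ell U_\ell^\top$, bordered by a zero row and column for the intercept.

\begin{lemma}\label{lem-red}
Let $|T|=m\ge2p+6$.
\begin{enumerate}
\item[(a)] If $\eta=\|B(T)\|/m\le1/4$, then $T$ has full rank and
\[
\Delta_\rho(T)\le C\Big\{\frac1m\max_\ell|\langle B(T),P_\ell\rangle|
+p\eta^2+\rho\eta+\frac{(p+\rho)^2}m\Big\}.
\]
\item[(b)] If the design is $2$-balanced, then
\[
\Delta_\rho(T)\ge\frac\rho{16}\min\{1,\|A-I\|\}-C\,\frac{(p+\rho)^2}m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\tr A_\ell\le2d$, $\|v\|^2\le\rho$ and
$v^\top A_\ell v\le2\rho$. Applying Lemma~\ref{lem-exp} to both terms of
$D_\ell$, and using $n\ge m$, we obtain
\begin{equation}\label{Dexp}
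D_\ell(v)=\tfrac12\log\det A_\ell-\tfrac14v^\top(A_\ell-I)v
+O\big((p+\rho)^2/m\big).
\end{equation}

(a) Let $\bar z$ be the mean of the $z_i$ over $T$. It is part of the first
column of $B(T)/m$, so $\|\bar z\|\le\eta$. The matrix $A-I$ is the
covariate block of $B(T)/m$, minus $\bar z\bar z^\top$. Thus
$\|A_\ell-I\|\le2\eta\le1/2$, and (\ref{Dexp}) applies whenever
$\|v\|^2\le\rho$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
\[
|\log\det A_\ell|\le|\tr(A_\ell-I)|+4p\eta^2
\le|\langle B(T),P_\ell\rangle|/m+5p\eta^2 .
\]
Substitution in (\ref{Dexp}) proves (a).

(b) We may assume that $T$ has full rank. Choose an eigenvalue $\lambda$ of
$A$ with $|\lambda-1|=\|A-I\|$, and an eigenvector $v$ with
$\|v\|^2=\rho/\max\{1,\lambda\}$. By (\ref{trace}), equation (\ref{Dexp})
applies to the full model at $v$ and at $0$. The difference of the two
values is at most $2\Delta_\rho(T)$ in absolute value, while
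$|v^\top(A-I)v|\ge\frac\rho2\min\{1,\|A-I\|\}$.
\end{proof}

\section{Lower bounds for every training sample}\label{sec-low}

We give one construction for each term of $\Vo$. In the proofs we may assume
that $T$ has full rank.

\subsection{The one-way layout: the term $p^2$}\label{sec-oneway}

Given $m\ge p+2$, put $N=\lceil32m/d\rceil$. Take groups $0,\dots,p$, with
$N$ rows in each odd-numbered group and $N+1$ rows in each even-numbered
group. Covariate $j$ is the indicator of group $j$. Then $32m\le n\le34m$.
The leverages are at most $1/N\le2d/n$, so the design is $2$-balanced.

Let $m_j$ be the number of rows of $T$ in group $j$. Full rank means that
all $m_j\ge1$. For $1\le i\le p/2$, \textit{pair $i$} consists of groups
$2i-1$ and $2i$. Call it \textit{light} if $m_{2i-1}+m_{2i}\le8m/d$, and put
$e_i=\max\{1,|m_{2i}-m_{2i-1}|\}$.

\begin{lemma}\label{lem-oneway}
In this design, for every training sample $T$ of size $m$ and every set
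$\mathcal I$ of at most $d/16$ light pairs,
\begin{equation}\label{pairs}
\Delta_0(T)\ge\frac d{272\,m}\Big(\sum_{i\in\mathcal I}e_i-9\Big).
\end{equation}
In particular, $\Delta_0(T)\ge cp^2/m$.
\end{lemma}

\begin{proof}
Put $a_i=\log(m_{2i}/m_{2i-1})$ and $\gamma=\log(1+1/N)$. Then
$d/(34m)\le\gamma\le d/(32m)$. For a light pair, the mean value theorem
gives $|a_i|\ge|m_{2i}-m_{2i-1}|\,d/(8m)$. So either $a_i=0$ or
$|a_i|\ge4\gamma$, and in both cases
\begin{equation}\label{gap}
|a_i-\gamma|\ge d\,e_i/(34m).
\end{equation}

Let $\pi_j$ and $\pi_j^*=m_j/m$ be the proportions of group $j$ in the
design and in $T$, and write $\pi(\ell)=\sum_{j\in\ell}\pi_j$. Then
$\det S_\ell=(1-\pi(\ell))\prod_{j\in\ell}\pi_j$, and similarly for
$S^*_\ell$. We form two models of equal size. For each $i\in\mathcal I$, put
$2i$ in $\ell$ and $2i-1$ in $\ell'$ if $a_i>\gamma$, and do the reverse
otherwise. Then
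\[
\log\frac{\det A_\ell}{\det A_{\ell'}}=\sum_{i\in\mathcal I}|a_i-\gamma|
+\log\frac{1-\pi^*(\ell)}{1-\pi^*(\ell')}
-\log\frac{1-\pi(\ell)}{1-\pi(\ell')}.
\]
All four total proportions are at most $1/2$. The last two terms therefore
contribute at most $2\sum_{\mathcal I}(e_i/m+1/n)\le(4/m)\sum_{\mathcal I}e_i$
in absolute value. By (\ref{gap}), the whole expression is at least
$d\sum_{\mathcal I}e_i/(68m)$ once $d\ge272$.

Since $|\ell|=|\ell'|$, the terms involving $\psi$ and $F_n$ cancel from
$D_\ell(0)-D_{\ell'}(0)$. By (\ref{expansion}) and (\ref{trace}),
\[
2\Delta_0(T)\ge D_\ell(0)-D_{\ell'}(0)
\ge\frac d{136\,m}\sum_{i\in\mathcal I}e_i-\frac{2d}n ,
\]
which gives (\ref{pairs}). At most $d/8$ pairs fail to be light, so we can
always take $|\mathcal I|=\lfloor d/16\rfloor$. The last assertion now
follows from $e_i\ge1$.
\end{proof}

\subsection{The diallel cross: the term $p^{3/2}\rho$}\label{sec-diallel}

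In a diallel experiment each observation is a cross of two parents. Take
parents $0,\dots,p$, and let $M=d(d-1)/2$ be the number of crosses. Given
$m\ge p^2$, put $N=\lceil32m/M\rceil\ge32$. Observe $\lfloor M/2\rfloor$ of
the crosses $N$ times each and the others $N+1$ times each. Again
$32m\le n\le34m$. For each row, let $w\in\{0,1\}^d$ indicate its two
parents. The covariates are $w_1,\dots,w_p$.

Since $\sum_{j=0}^pw_j=2$, the $d$ coordinates of $w$ span the same column
space as $X$. Let $G$ be the average of $ww^\top$ over all rows. The sum of
$ww^\top$ over the distinct crosses is $(d-2)I+\one\one^\top$, so
\begin{equation}\label{G}
\frac{N(d-2)}n\,I\preceq G\preceq\frac{(N+1)(2d-2)}n\,I\preceq\frac5d\,I .
\end{equation}
The leverages $w^\top(nG)^{-1}w$ are thus at most $2/\{N(d-2)\}\le2d/n$, and
the design is $2$-balanced.

\begin{lemma}\label{lem-diallel}
In this design, every training sample of size $m\ge p^2$ satisfies
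\[
\Delta_\rho(T)\ge\big\{c\,p^{3/2}\rho-C(p+\rho)^2\big\}/m .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\|A-I\|$. By Lemma~\ref{lem-red}(b), and because
$p^{3/2}/m\le1$, it is enough to prove $\varepsilon\ge cp^{3/2}/m$ under the
assumption $\varepsilon\le1/10$.

Let $G^*$ be the average of $ww^\top$ over $T$, and put
$\theta=m/n\in[1/34,1/32]$. The entries of $mG^*$ are integers. The
off-diagonal entries of $mG$ equal $\theta N$ or $\theta(N+1)$, and at least
one of these two numbers is at distance $\theta/2$ or more from the
integers. Each value occurs for at least $\lfloor M/2\rfloor$ crosses, so
\begin{equation}\label{lattice}
\|G^*-G\|_F\ge cp/m .
\end{equation}

It remains to show that centering cannot hide this difference. Let
$\mu,\mu^*$ be the means of $w$ in the design and in $T$, and let
$\Sigma,\Sigma^*$ be its covariance matrices. Every linear function of $w$
is an affine function of the covariates, so
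\begin{equation}\label{sandwich}
(1-\varepsilon)\Sigma\preceq\Sigma^*\preceq(1+\varepsilon)\Sigma .
\end{equation}
Since $\Sigma\preceq G$, (\ref{G}) gives
$\|\Sigma^*-\Sigma\|_F\le5\varepsilon/\sqrt d$.

We have $\mu_j\le3/d$ for every $j$. The diagonal of (\ref{sandwich}) gives
\[
\mu^*_j\ge\mu^*_j(1-\mu^*_j)\ge0.9\,\mu_j(1-\mu_j)\ge0.8\,\mu_j .
\]
Both mean vectors sum to $2$, so $\mu_j^*\le0.4+0.8\mu_j$ and
$1-\mu_j^*-\mu_j\ge1/2$. The diagonal of (\ref{sandwich}) also gives
$|\mu_j^*-\mu_j|(1-\mu_j^*-\mu_j)\le\varepsilon\mu_j$. Hence
$|\mu_j^*-\mu_j|\le2\varepsilon\mu_j$, and
\[
\|\mu^*\mu^{*\top}-\mu\mu^\top\|_F
\le\|\mu^*-\mu\|\,(\|\mu^*\|+\|\mu\|)\le C\varepsilon/d .
\]
Adding the two bounds, we get $\|G^*-G\|_F\le C\varepsilon/\sqrt d$.
Comparison with (\ref{lattice}) completes the proof.
\end{proof}

\subsection{The mixing distribution: the term $\rho^2$}

The last obstruction is present in every design with enough rows, even if
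$T$ reproduces the covariance matrix exactly.

\begin{lemma}\label{lem-mix}
There is an absolute constant $C_0$ such that, for every design with
$n\ge C_0m$, every training sample $T$ of size $m$ and every $\rho\ge4$,
\[
\Delta_\rho(T)\ge c\min\{1,\rho^2/m\}.
\]
\end{lemma}

\begin{proof}
Take $\ell=\{1\}$, and write $a=A_\ell$, $D=D_\ell$ and $\psi=\psi_{m,1}$.
Recall that $m>p_0$ is large. The function $F_m(a,0)$ increases with $a$. If
$a\notin[1/2,2]$, Lemma~\ref{lem-exp} at the nearer endpoint therefore gives
$|D(0)|\ge\frac12\log2-C/m\ge c$.

Now let $a\in[1/2,2]$. Put $h=\min\{\rho/4,\sqrt m\}\ge1$, and let
$v_j^2=jh/a\le\rho$ for $j=0,1,2$. In a second difference the constant and
linear terms of (\ref{expansion}) cancel, so
\begin{equation}\label{second}
D(v_0)-2D(v_1)+D(v_2)=\psi(0)-2\psi(h)+\psi(2h)+O(h^2/n).
\end{equation}
Let $t'\sim\mathrm{Beta}\big(\frac{m-1}2,\frac{m-2}2\big)$, which is the law
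of $t$ tilted by $t^{1/2}$, and put $Y=e^{-h(2t'-1)/4}$. Then
\[
\psi(0)-2\psi(h)+\psi(2h)=\log\{1+\Var Y/(\E Y)^2\}.
\]
By Lemma~\ref{lem-exp}, $\E Y=e^{\psi(h)-\psi(0)}\le C$. As $m\to\infty$,
$\sqrt m(t'-\frac12)$ converges in law to $N(0,\frac14)$. So each of the
events $t'\ge\frac12$ and $t'\le\frac12-m^{-1/2}$ has probability at least
$c$. On the first event $Y\le1$, and on the second $Y\ge1+h/(2\sqrt m)$.
Thus $\Var Y\ge ch^2/m$. Since $h^2\le m$, (\ref{second}) gives
$4\Delta_\rho(T)\ge ch^2/m-Ch^2/n$, which suffices when $C_0$ is large.
\end{proof}

\section{The required training-sample size}\label{sec-main}

\subsection{Optimally chosen training samples}

We use the following result of \citet[Theorem~1.3 of the arXiv
version]{bdgl18}. Given vectors $b_1,\dots,b_n$ of Euclidean norm at most
$1$ and a point $u\in[-1,1]^n$, the Gram--Schmidt walk returns in polynomial
time a random $\zeta\in\{-1,1\}^n$ such that
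\begin{equation}\label{gsw}
\E\exp\Big\langle\phi,\sum_i(\zeta_i-u_i)b_i\Big\rangle
\le e^{20\|\phi\|^2}\qquad\text{for every vector }\phi .
\end{equation}

\begin{theorem}\label{thm-opt}
Let $p\ge p_0$, $m\ge p+2$ and $\rho\ge0$, and let $\Vo$ be as in
(\ref{rates}).
\begin{enumerate}
\item[(a)] There is a $2$-balanced design, depending on $p$, $m$ and $\rho$,
with $m\le n\le Cm$, in which every training sample of size $m$ has
\[
\Delta_\rho(T)\ge c\min\{1,\Vo/m\}.
\]
\item[(b)] If a design is $K$-balanced and $CK\Vo\le m\le n$, then a
randomized polynomial-time algorithm, using only $X$ and $m$, returns a
training sample of size $m$ that satisfies $\Delta_\rho(T)\le CK\Vo/m$ with
probability at least $0.9$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $m<p^2$, use Lemma~\ref{lem-oneway}. Let $m\ge p^2$. If the positive
term in Lemma~\ref{lem-diallel} is at least twice the term subtracted from
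it, then $\Vo\le Cp^{3/2}\rho$ and that lemma gives the result. Otherwise
$\Vo\le C\max\{p^2,\rho^2\}$. In that case use Lemma~\ref{lem-oneway} if
$\rho\le p$. If $\rho>p$, apply Lemma~\ref{lem-mix} to a one-way layout with
$\lceil C_0m/d\rceil$ rows in each of $d$ groups.

(b) Run the walk with
\[
b_i=\frac1{\sqrt2}\Big(\frac{x_ix_i^\top}{Kd},\,1\Big)
\in\R^{d\times d}\times\R,\qquad u_i=\frac{2m}n-1,
\]
and let $T_0=\{i:\zeta_i=1\}$. Then
$\sum_i(\zeta_i-u_i)b_i=\sqrt2\,\big(B(T_0)/(Kd),\,|T_0|-m\big)$. By
(\ref{gsw}), for any fixed matrix $H$ and $x>0$, each of the events
\[
|\langle B(T_0),H\rangle|>xKd\,\|H\|_F,\qquad \big||T_0|-m\big|>x
\]
has probability at most $2e^{-x^2/40}$.

Apply the first bound with $x=C\sqrt p$ to the $2^p$ matrices $P_\ell$, for
which $\|P_\ell\|_F\le\sqrt p$. Apply it also to the matrices $ww^\top$,
where $w$ runs over a $\frac14$-net of the unit sphere in $\R^d$ with at
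most $9^d$ points. The operator norm of a symmetric matrix is at most twice
the largest absolute value of its quadratic form on such a net. So, with
probability at least $0.9$,
\[
\max_\ell|\langle B(T_0),P_\ell\rangle|\le CKp^2,\qquad
\|B(T_0)\|\le CKp^{3/2},\qquad\big||T_0|-m\big|\le C .
\]
Add or delete rows to obtain a set $T$ of size exactly $m$. Each row changes
the first two quantities by at most $Kd$, so the same bounds hold for
$B(T)$ with a larger constant.

Thus $\eta\le CKp^{3/2}/m$. As $m$ is at least a large multiple of $Kp^2$,
we have $\eta\le1/4$ and $p\eta^2\le CK^2p^4/m^2\le CKp^2/m$.
Lemma~\ref{lem-red}(a) now gives the result.
\end{proof}

\subsection{Randomly chosen training samples}

We next consider the selection rule used in the experiments of
\citet{fnd15}.

\begin{theorem}\label{thm-ran}
Let $p\ge p_0$, $m\ge p+2$ and $\rho\ge0$, and let $\Vr$ be as in
(\ref{rates}). Let $T$ be a uniformly random set of $m$ rows.
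\begin{enumerate}
\item[(a)] In the $2$-balanced one-way layout of Section~\ref{sec-oneway},
with probability at least $0.9$,
\[
\Delta_\rho(T)\ge c\min\big\{1,\sqrt{\Vr/m}\big\}.
\]
\item[(b)] If a design is $K$-balanced and $CK\Vr\le m\le n$, then
$\Delta_\rho(T)\le C\sqrt{K\Vr/m}$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem-oneway} we may assume $m\ge p^2$. We look only at the
first $\lfloor d/16\rfloor$ pairs, which contain at most $n/4$ rows.

Uniform sampling is the same as selecting rows independently with
probability $\theta=m/n\in[1/34,1/32]$ and conditioning on a total of $m$.
For an event determined by the counts in these pairs, conditioning
multiplies the probability by at most
\[
\frac{\max_j\Pr\{\mathrm{Bin}(n',\theta)=j\}}
{\Pr\{\mathrm{Bin}(n,\theta)=m\}}\le C .
\]
Here $n'\ge3n/4$ is the number of other rows, and the bound follows from
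Stirling's formula. It is therefore enough to show that the events used
below have probability tending to $1$ under independent selection, as
$p\to\infty$ and uniformly in $m\ge p^2$.

Put $\bar m=m/d\ge p/2$. The counts are now independent binomial variables.
Their means $m\pi_j$ are within $1$ of $\bar m$, and their variances lie in
$[\bar m/2,2\bar m]$. By the Berry--Esseen theorem, the normal approximation
to the distribution function of $Y_j=(m_j-m\pi_j)/\sqrt{\bar m}$ has error
at most $C/\sqrt p$. This has two consequences.
\begin{itemize}
\item Each pair has probability at least $c$ that $Y_{2i-1}\in[-2,-1]$ and
$Y_{2i}\in[1,2]$. With probability tending to $1$, at least $cp$ of our
pairs have this property.
\item With $x=\frac12\sqrt{\log p}$, each group has probability at least
$ce^{-(x+1)^2}-C/\sqrt p\ge p^{-1/3}$ that $Y_j\in[x,x+1]$. With probability
tending to $1$, one of our groups has this property.
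\end{itemize}
Suppose that both events occur and that $T$ has full rank. The pairs in the
first event are light and have $e_i\ge\sqrt{\bar m}$. So (\ref{pairs}) gives
\begin{equation}\label{ran1}
\Delta_\rho(T)\ge c\sqrt{p^3/m}.
\end{equation}
For the group $j$ in the second event, $\pi_j+\pi_j^*\le1/2$, and hence
\[
\|A-I\|\ge A_{\{j\}}-1
=\frac{(\pi_j^*-\pi_j)(1-\pi_j^*-\pi_j)}{\pi_j(1-\pi_j)}
\ge\frac x{4\sqrt{\bar m}}\ge c\,\omega,
\qquad\omega=\sqrt{\frac{p\log p}m}\le1 .
\]
Apply Lemma~\ref{lem-red}(b) with $\rho'=\min\{\rho,1/\omega\}$ in place of
$\rho$:
\[
\Delta_\rho(T)\ge c\rho'\omega-C\rho'^2/m-Cp^2/m .
\]
The second term is absorbed by the first, since
$\rho'^2/m\le\rho'\omega/(p\log p)$. The third is at most $C\Delta_\rho(T)$
in absolute value, by Lemma~\ref{lem-oneway}. Hence
$\Delta_\rho(T)\ge c\min\{1,\rho\omega\}$. Together with (\ref{ran1}), this
proves (a).

(b) The matrices $x_ix_i^\top$ are positive semidefinite, have norm at most
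$Kd$, and average to $I$. The matrix Chernoff inequality for sampling
without replacement \citep[Theorem~2.2]{tropp11} gives
\[
\Pr\{\|B(T)\|\ge xm\}\le2d\exp\{-mx^2/(3Kd)\},\qquad0<x<1 .
\]
So $\eta\le C\sqrt{Kp\log p/m}\le1/4$ with probability at least $0.95$.

The numbers $x_i^\top P_\ell x_i$ lie in $[0,Kd]$ and have average
$|\ell|\le p$, so their variance is at most $Kdp$. Bernstein's inequality
remains valid without replacement \citep[Theorem~4]{hoeffding63}, and gives
\[
\Pr\{|\langle B(T),P_\ell\rangle|\ge x\}
\le2\exp\Big\{-\frac{x^2}{2Kd(mp+x/3)}\Big\}.
\]
By a union bound, $\max_\ell|\langle B(T),P_\ell\rangle|\le C\sqrt{mKp^3}$
with probability at least $0.95$. In Lemma~\ref{lem-red}(a), the first and
third terms are then $O(\sqrt{K\Vr/m})$. The other two are $O(K\Vr/m)$,
and $K\Vr/m\le1$.
\end{proof}

Consequently, to guarantee $\Delta_\rho\le\tau$ in all $2$-balanced designs,
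for $\tau$ below a small absolute constant, the required size is of order
$\Vo/\tau$ with the best rows. With random rows, and probability $0.9$, it
is of order $\Vr/\tau^2$.

\section{An example in which the conclusions are reversed}\label{sec-ex}

The designs of Section~\ref{sec-low} depend on $m$, and the Bayes factor
that changes may depend on $T$. We now remove both dependences. We find one
design in which every small training sample moves the same Bayes factor in
the same direction. Two effects compete here: a small training sample loses
determinant, but the greater spread of $t$ raises the Bayes factor. Both are
of order $p^2/m$ on the log scale, so the proof has to compare their
constants.

\begin{theorem}\label{thm-ex}
There is an absolute constant $c_0>0$ such that the following hold for
$p\ge p_0$.
\begin{enumerate}
\item[(a)] Draw $N=100d^2$ covariate vectors independently and uniformly
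from $\{-1,1\}^p$, and repeat each $r\ge1$ times, so that $n=rN$. With
probability at least $0.95$, the design is $2$-balanced and the full model
satisfies
\[
BF^T_{\mathrm{full}}(y)\le\exp\Big(-\frac{p^2}{10\,m}\Big)\,
BF_{\mathrm{full}}(y)
\]
simultaneously for all $p+2\le m\le c_0p^2$, all full-rank training samples
$T$ of size $m$, and all responses with $R^2\le1/2$.
\item[(b)] There are a $2$-balanced design with $n\le Cp^3$ and a response
with $R^2\le1/2$ that have the following property under the uniform prior on
models. With $n^*=n$, the full model has posterior probability above $0.99$.
With any full-rank training sample of size $p+2\le m\le c_0p^2$, the
constant model has posterior probability above $0.99$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $G=X^\top X/n$, and let $G^*$ be the corresponding matrix for $T$,
with divisor $m$. By Schur complements, $\det A=\det G^*/\det G$.

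\textit{Step 1: the full design.} We have
$\E\|G-I\|_F^2=d(d-1)/N\le1/100$. So $\|G-I\|_F\le1/2$ with probability at
least $0.96$. On this event $G\succeq I/2$, and the design is $2$-balanced.
Since $\tr G=d$, we also have $\log\det G\ge-\|G-I\|_F^2\ge-1/4$.

\textit{Step 2: the determinants of all training samples.} For
$0\le x\le d$, put
\[
\Phi(x)=-\int_0^x\log(1-u/m)\,du=\sum_{j\ge1}\frac{x^{j+1}}{j(j+1)m^j}.
\]
By dominated convergence we can fix an absolute constant $0<\kappa<1/4$ with
\[
\sum_{j\ge1}\frac{1-(1-4\kappa)^{j+1}}{j(j+1)}\le\frac1{40}.
\]
As $d<m$, this implies
\begin{equation}\label{Phi}
\Phi\big((1-4\kappa)d\big)\ge\Phi(d)-d^2/(40m).
\end{equation}

The matrix $G^*$ depends on $T$ only through the multiplicities
$m_1,\dots,m_N$ with which the $N$ draws are used. Fix these multiplicities,
and keep only the indices with $m_i\ge1$. On these indices let $\xi_0=\one$,
and let $\xi_1,\dots,\xi_p$ be the covariate columns, which are independent
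vectors of random signs. Then $G^*$ is the Gram matrix of
$\xi_0,\dots,\xi_p$ for the inner product
$\langle a,b\rangle_*=m^{-1}\sum_im_ia_ib_i$, in which each $\xi_j$ has
length $1$.

Let $E_j$ be the span of $\xi_0,\dots,\xi_{j-1}$, and let $\Pi_j$ be the
Euclidean orthogonal projection onto $\mathrm{diag}(m_i)E_j$. For nonzero
$u\in E_j$ and $w=\mathrm{diag}(m_i)u$, the inequalities $m_i\ge1$ give
\[
\frac{\langle\xi_j,u\rangle_*^2}{\langle u,u\rangle_*}
=\frac{(\xi_j^\top w)^2}{m\sum_iw_i^2/m_i}
\ge\frac{(\xi_j^\top w)^2}{m\|w\|^2}.
\]
If $G^*$ is nonsingular, Gram--Schmidt orthogonalization therefore yields
\begin{equation}\label{product}
\det G^*\le\prod_{j=1}^p\big(1-\|\Pi_j\xi_j\|^2/m\big).
\end{equation}

Call $j$ \textit{bad} if $j\ge\kappa p$, $\dim E_j=j$ and
$\|\Pi_j\xi_j\|^2<(1-\kappa)j$. For a fixed projection $\Pi$ of rank $j$ and
a vector $\xi$ of independent signs, the Hanson--Wright inequality
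\citep{rv13} gives
\[
\Pr\{\|\Pi\xi\|^2<(1-\kappa)j\}\le2e^{-c\kappa^2j}.
\]
The projection $\Pi_j$ depends only on the earlier columns. Conditioning
successively, and summing over the possible sets of bad indices, we find
that the probability of at least $\kappa p$ bad indices is at most
$4^p\exp(-c\kappa^4p^2)$.

Put $L=\lfloor c_0p^2\rfloor$. The number of multiplicity vectors with sum
at most $L$ is
\[
\binom{N+L}{L}\le\exp\big\{c_0p^2\log(e+400e/c_0)\big\}.
\]
Choose $c_0$ so small that this is at most $\exp(c\kappa^4p^2/2)$. Then,
with probability at least $0.99$, every such vector has fewer than
$\kappa p$ bad indices.

On this event, every full-rank training sample with $m\le c_0p^2$ has more
than $(1-2\kappa)p$ indices $j$ with $\|\Pi_j\xi_j\|^2\ge(1-\kappa)j$. The
$i$th smallest of them is at least $i$. By (\ref{product}) and (\ref{Phi}),
\begin{equation}\label{loss}
-\log\det G^*\ge-\int_0^{(1-2\kappa)p}\log\Big(1-\frac{(1-\kappa)u}m\Big)du
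\ge\Phi\big((1-4\kappa)d\big)\ge\Phi(d)-\frac{d^2}{40m}.
\end{equation}

\textit{Step 3: the gain from the mixing distribution.} For the full model
$\nu=m-d$. With $h=\lfloor p/2\rfloor$,
\[
\E(2t)^{p/2}\le\sqrt2\,\E(2t)^h
=\sqrt2\prod_{i=0}^{h-1}\frac{\nu+2i}{\nu+i}.
\]
The factors are at least $1$ and increase with $i$, so
\begin{equation}\label{gain}
\log\E(2t)^{p/2}\le1+\int_0^{d/2}\log\frac{m-d+2u}{m-d+u}\,du
=1+\tfrac12\Phi(d)-\Phi(d/2).
\end{equation}

\textit{Step 4: comparison.} The events of Steps 1 and 2 hold together with
probability at least $0.95$. Since $W_t\preceq tA/n$, (\ref{F}) gives
\[
F_m(A,v)\le(2n)^{-p/2}(\det A)^{1/2}\,\E(2t)^{p/2}.
\]
For $\|v\|\le1$ and $n\ge100d^2$, Lemma~\ref{lem-exp} gives
\begin{equation}\label{ref}
F_n(I,v)\ge c\,(2n)^{-p/2}.
\end{equation}
Combine these with Step 1, (\ref{loss}) and (\ref{gain}). The terms in
$\Phi(d)$ cancel, and $\Phi(d/2)\ge d^2/(8m)$. Hence
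\[
D_{\mathrm{full}}(v)\le C+\frac{d^2}{80m}-\frac{d^2}{8m}\le-\frac{d^2}{10m},
\]
provided that $c_0$ is small enough, because $d^2/m\ge1/c_0$. This proves
(a). We also require $c_0\le1/200$.

(b) Take a design with the properties in (a), where $r$ is a large enough
constant multiple of $p$ that
\begin{equation}\label{small}
2\big\{(1+\sqrt{2d/n})^p-1\big\}\le10^{-3}.
\end{equation}
Then $n\le Cp^3$. The leverages, the rank of each training sample and the
Bayes factors of the full model depend only on the column space of $X$. We
are therefore free to choose new covariates that, with the intercept, span
the same space.

Let $f_1,\dots,f_p$ be an orthonormal basis of the part of this space
orthogonal to $\one$, and put $f=p^{-1/2}\sum_jf_j$. Let $y=\sqrt q\,f+e$,
where $e$ is a unit vector orthogonal to the column space. Then
$R^2=q/(1+q)$. The Bayes factor $BF_{\mathrm{full}}(y)$ is continuous in $q$
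and is less than $1$ at $q=0$. At $q=1$ it is at least
$c\,2^{(n-1)/2}(2n)^{-p/2}>1000$, by (\ref{bf}) and (\ref{ref}). Fix
$q\in(0,1)$ for which it equals $1000$.

As covariates take $f_j-(1-\lambda)p^{-1/2}f$, for $j=1,\dots,p$. For every
$\lambda>0$ they span the same space as the $f_j$. At $\lambda=0$ they are
orthogonal to $y$, and every proper subset of them is linearly independent.
Hence $R_\ell^2\to0$ as $\lambda\downarrow0$ for every proper submodel. Fix
$\lambda>0$ so that $(1-R^2_\ell)^{-(n-1)/2}\le2$ for all of these models.

By (\ref{bf}), (\ref{F}) and (\ref{trace}), a proper submodel with $k\ge1$
covariates now has
\[
BF^T_\ell(y)\le2\det(A_\ell/n)^{1/2}\le2(2d/n)^{k/2}
\]
for every full-rank $T$, including the set of all rows. By (\ref{small}),
these Bayes factors sum to at most $10^{-3}$.

With $n^*=n$, the full model thus has posterior probability at least
$1000/1001.001>0.99$. With $m\le c_0p^2$, part (a) gives
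$BF^T_{\mathrm{full}}(y)\le1000e^{-20}<10^{-3}$. The constant model then has
posterior probability at least $1/1.002>0.99$.
\end{proof}

The covariates in part (b) are nearly collinear, and the response is chosen
for the purpose. Part (a) needs neither device: it holds for most two-level
designs with $100d^2$ runs and for all responses with $R^2\le1/2$.

\section{Discussion}\label{sec-disc}

Discounting the training likelihood fixes the overall scale of the J-PEP
prior. Its shape still depends on the training sample, through the
covariance matrix $S^*$ and the law of $t$, and these effects accumulate as
$p$ grows. For designs with leverages at most twice their average, and for
large $p$, we have shown that
\begin{itemize}
\item no choice of rows can guarantee stability of all Bayes factors below a
size of order $p^2+p^{3/2}\rho+\rho^2$, and balancing the rows achieves
stability at that order;
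\item random selection requires order $p^3+\rho^2p\log p$ in the worst case,
which already occurs in a one-way layout whose group sizes differ by at most
one; and
\item all full-rank training samples of at most $c_0p^2$ rows can agree with
one another while contradicting the analysis with $n^*=n$.
\end{itemize}
The last point means that a sensitivity analysis confined to small training
samples can be falsely reassuring. The results are not an argument against
$n^*=n$, which avoids the choice of rows. They show that, when $p$ is large,
this choice cannot in general be treated as interchangeable with a small
training sample.

We have not determined the corresponding rates for the $g$-prior baseline,
for a power parameter tuned to the chosen rows, or for model spaces
restricted to small models. It would also be useful to know how much smaller
the training sample can be when stability is required only for a typical
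response from a fixed true model.

\section*{Abbreviations}

J-PEP = power-expected-posterior prior with the independence Jeffreys
baseline; PEP = power-expected-posterior; RSS = residual sum of squares.

\end{document}
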